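\documentclass[11pt,reqno]{amsart}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern,mathtools,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand\R{\mathbb R}
\newcommand\T{\mathbb T}
\newcommand\Z{\mathbb Z}
\newcommand\av[1]{\langle #1\rangle}
\renewcommand\Re{\operatorname{Re}}
\renewcommand\Im{\operatorname{Im}}
\numberwithin{equation}{section}

\title[$C^{1/3}$ regularity for the Dyson equation]{A short proof of $C^{1/3}$ regularity for the Dyson equation with a Lipschitz drift}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Pesce showed by energy methods that solutions of the Dyson equation on the line, with a finite second moment and possibly a bounded Lipschitz drift, belong to $L^3_{\rm loc}((0,\infty);C^{1/3})$. We give an elementary proof, by applying Gr\"onwall's lemma to one quotient along the characteristics of the Stieltjes transform. It works directly on weak solutions and gives more: for any initial probability measure and any drift that is $L$-Lipschitz in space and bounded at the origin, the $C^{1/3}$ seminorm is at most $20(1/t+18L)^{2/3}$ at every time $t>0$. On the circle and without drift, the characteristics also give a short proof of the uniform convergence to equilibrium.
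\end{abstract}

\maketitle
{\footnotesize\tableofcontents}

\section{Introduction}

This note is about the H\"older regularity of solutions of the Dyson equation with a drift,
\begin{equation}\label{eq:dyson}
\partial_t u+\partial_x\big(u\,(H[u]+b)\big)=0\quad\text{in }(0,\infty)\times\R,
\qquad H[u](x)=\frac1\pi\,\mathrm{p.v.}\!\int_\R\frac{u(y)}{x-y}\,dy .
\end{equation}
The initial condition is any element of $\mathcal P(\R)$, the set of probability measures. The drift is a Borel function such that, for some $L\ge0$,
\begin{equation}\label{eq:drift}
|b(t,x)-b(t,y)|\le L|x-y|,\qquad \sup_{t\ge0}|b(t,0)|<\infty .
\end{equation}
This includes $b=0$, every $b\in L^\infty_tW^{1,\infty}_x$, and the Ornstein--Uhlenbeck drift.

Equation \eqref{eq:dyson} is the mean field limit of the Dyson Brownian motion \cite{RS}. A theory of viscosity solutions, with an $L^\infty$ smoothing effect, was developed in \cite{BDLL,BLL,BP}. When $b=0$, the solution is the free convolution of the initial condition with a semicircle law. Biane \cite{Biane} described the boundary of the associated subordination domain and deduced that the solution is $C^{1/3}$ at every positive time, an exponent which cannot be improved. For regular drifts and compactly supported data, Biane and Speicher \cite{BS} obtained $L^\infty$ and $H^{1/2}$ bounds through free stochastic calculus.

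The result that we reprove is due to Pesce \cite{Pesce}. If $u(0)$ has a finite second moment and $b\in L^\infty_tW^{1,\infty}_x$, then
\begin{equation}\label{eq:pesce}
\int_t^T\|u(s)\|_{C^{1/3}}^3\,ds<\infty\qquad\text{for }0<t\le T<\infty
\end{equation}
(see Corollary 2.7 and Proposition 2.8 there). The proof combines an entropy estimate with an $\dot H^{1/2}$ estimate based on Cotlar's identity. It treats the drift by a Kato--Ponce commutator estimate, and justifies the computations by a viscous regularization, the $L^\infty$ bound of \cite{BLL} and the Aubin--Lions--Simon lemma.

Using none of these tools, we show that under \eqref{eq:drift} every weak solution satisfies
\[
\|u(t)\|_{C^{1/3}}\le 20\,(1/t+18L)^{2/3}\qquad\text{for all }t>0 .
\]
This contains \eqref{eq:pesce}. To our knowledge, for a drift that is only Lipschitz, the $C^{1/3}$ regularity was previously known only at almost every time.

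Here is the idea. Let $m$ be the Stieltjes transform of $u$ at $z=x+i\eta$. We have to bound $w=\partial_zm$ by a multiple of $\eta^{-2/3}$. Along characteristics, and up to drift terms, $|w|$ grows at the rate $\Re w$, for which we have no useful bound. But the positive quantity $N=\Im m-\eta\Re w$ grows at least at the same rate, so the rate cancels in $|w|/N$. The drift terms are estimated pointwise under the integral sign.

Several ingredients are borrowed. The complex Burgers equation for $m$ is classical \cite{RS}, and Huang and Landon \cite{HL} used its characteristics in the presence of a smooth potential. The Cauchy--Schwarz lower bound on $N$ corresponds to a step of Biane's proof, and the passage from $|w|\lesssim(\Im m)^{-2}$ to the exponent $1/3$ also appears in \cite{AEK}. For $b=0$ our argument may be viewed as a differential version of Biane's, with no free convolution and no boundary analysis. What we add is the inequality for $|w|/N$, which needs no solution formula and therefore tolerates a drift.

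The regularity theorem is proved in Sections \ref{sec:notation}--\ref{sec:holder}. The rest of the note is not needed for it. Section \ref{sec:sobolev} recovers, for bounded drifts, the Sobolev estimate from which \eqref{eq:pesce} is deduced in \cite{Pesce}; the auxiliary entropy inequality of that paper is neither used nor reproved. Section \ref{sec:circle} treats the application given in \cite{Pesce}, the uniform convergence to equilibrium on the circle when $b=0$.

\section{Regularity on the real line}

\subsection{Notation and weak solutions}\label{sec:notation}

We write $\|f\|_{C^{1/3}}=\sup_{x\ne y}|f(x)-f(y)|/|x-y|^{1/3}$. A \emph{weak solution} of \eqref{eq:dyson} is a weakly continuous curve $u:[0,\infty)\to\mathcal P(\R)$ such that, for all $\varphi\in C_c^\infty(\R)$,
\begin{equation}\label{eq:weak}
\frac{d}{dt}\int\varphi\,u(t,dy)=\frac1{2\pi}\iint\frac{\varphi'(y)-\varphi'(\tilde y)}{y-\tilde y}\,u(t,dy)\,u(t,d\tilde y)+\int b\,\varphi'\,u(t,dy)
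\end{equation}
in the time-integrated sense. The viscosity solutions considered in \cite{Pesce} are weak solutions. Indeed, they are limits in $C([0,T];\mathcal P(\R))$ of solutions of the equation with a vanishing viscosity (see \cite{BLL} and \cite[Section 2.3]{Pesce}), and the integrands in \eqref{eq:weak} are bounded and continuous in space. Throughout Section 2, $b$ satisfies \eqref{eq:drift} and $u$ is any weak solution.

For $z=x+i\eta$ with $\eta>0$, and $y\in\R$, put
\[
g(y)=\frac1{y-z},\qquad \rho(y)=|y-z|,\qquad \av f=\frac1\pi\int f(y)\,u(t,dy).
\]
Note that $\partial_zg=-g'=g^2$. We use the following functions of $(t,z)$:
\[
m=\av g,\qquad w=\partial_zm=\av{g^2},\qquad v=\Im m=\av{\eta\rho^{-2}},\qquad
N=v-\eta\Re w=\av{2\eta^3\rho^{-4}} .
\]
Thus $v$ is the Poisson integral of $u(t)$, and $v,N>0$. Since $\rho\ge\eta$ and $\av1=1/\pi$,
\begin{equation}\label{eq:static}
|w|\le \frac v\eta,\qquad \eta v\le\frac1\pi,\qquad 2\pi\eta v^2\le N\le 2v,
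\end{equation}
where the lower bound on $N$ is the Cauchy--Schwarz inequality.

Because $g''$ and $(1+|y|)g'$ are bounded, a cut-off and dominated convergence allow us to take $\varphi=g$ in \eqref{eq:weak}. The difference quotient is then $g(y)^2g(\tilde y)+g(y)g(\tilde y)^2$, so
\begin{equation}\label{eq:burgers}
\partial_tm=mw+\av{b\,g'} .
\end{equation}

\subsection{Estimates along characteristics}

Fix $t>0$ and $z=x+i\eta$ with $\eta>0$. Let $z_s=x_s+i\eta_s$ solve
\begin{equation}\label{eq:char}
\dot z_s=b(s,x_s)-m(s,z_s),\qquad z_t=z .
\end{equation}
We denote by $m_s,w_s,v_s,N_s$ the values at $(s,z_s)$, and drop the index in differential relations. Since $\dot\eta_s=-v_s<0$, the curve stays in $\{\Im z\ge\eta\}$ when followed backward in time. There the vector field is uniformly Lipschitz in space, with at most linear growth. Hence $z_s$ exists on all of $[0,t]$.

\begin{lemma}\label{lem:ode}
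For almost every $s\in[0,t]$, along the characteristic,
\[
|\dot v|\le 2Lv,\qquad
\frac{d}{ds}|w|\le |w|\Re w+\frac{2Lv}{\eta},\qquad
\dot N\ge(\Re w-4L)N .
\]
\end{lemma}

\begin{proof}
The right-hand side of \eqref{eq:burgers} is locally bounded and holomorphic in $z$. We may therefore differentiate \eqref{eq:burgers} in $z$; moreover $m_s$ and $w_s$ are Lipschitz in $s$, and the chain rule holds almost everywhere. With $\beta(y)=b(s,y)-b(s,x_s)$, it gives
\[
\dot m=\av{\beta\,g'},\qquad \dot w=w^2+\av{\beta\,(g^2)'} .
\]
Consequently $\dot v=\av{\beta\,(\eta\rho^{-2})'}$ and
\[
\dot N=\dot v+v\Re w-\eta\Re\dot w
=N\Re w+\eta(\Im w)^2+\av{\beta\,(2\eta^3\rho^{-4})'} .
\]
Now $|\beta|\le L\rho$ and $|\rho'|\le1$. Hence $|\beta\,(\rho^{-k})'|\le kL\rho^{-k}$ for $k=2,4$, and $|\beta\,(g^2)'|\le2L\rho^{-2}$. The drift terms in $\dot v$, $\dot w$ and $\dot N$ are thus bounded in modulus by $2Lv$, $2Lv/\eta$ and $4LN$ respectively.
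\end{proof}

\begin{lemma}\label{lem:key}
For all $t>0$ and $z=x+i\eta$ with $\eta>0$,
\[
v(t,z)\le \frac{e^{2Lt}}{\sqrt{\pi t}},\qquad |w(t,z)|\le \frac{e^{18Lt}}{(t\eta)^{2/3}} .
\]
\end{lemma}

\begin{proof}
By Lemma \ref{lem:ode}, $v_t\le e^{2Lt}v_s$ for $s\in[0,t]$. Integrating $\dot\eta_s=-v_s$ and $\frac d{ds}\eta_s^2=-2\eta_sv_s\ge-1$, we get
\begin{equation}\label{eq:height}
e^{-2Lt}\,t\,v_t\le\eta_0\le\sqrt{\eta^2+t}.
\end{equation}
So $tv_t^2\le e^{4Lt}\eta_0v_0\le e^{4Lt}/\pi$, which is the first claim.

Let $Q=|w|/N$. By Lemma \ref{lem:ode} and the inequality $v\le N+\eta|w|$,
\[
\dot Q_s\le 4LQ_s+\frac{2Lv_s}{\eta_sN_s}\le 6LQ_s+\frac{2L}{\eta_s}.
\]
By \eqref{eq:static}, $|w_t|\le2v_tQ_t$ and $2v_0Q_0\le1/(\pi\eta_0^2)$. Gr\"onwall's lemma and $v_t\le e^{2Lt}v_s$ then give
\begin{equation}\label{eq:gronwall}
|w_t|\le e^{8Lt}\Big(2v_0Q_0+4L\int_0^t\frac{v_s}{\eta_s}\,ds\Big)
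\le e^{8Lt}\Big(\frac1{\pi\eta_0^2}+4L\log\frac{\eta_0}{\eta}\Big).
\end{equation}
If $(tv_t)^3\le t\eta$, we simply have $|w_t|\le v_t/\eta\le(t\eta)^{-2/3}$. Otherwise \eqref{eq:height} and the inequality $\log(1+a)\le3a^{1/3}$ yield
\[
\frac1{\eta_0^2}\le \frac{e^{4Lt}}{(t\eta)^{2/3}},\qquad
4L\log\frac{\eta_0}\eta\le2L\log\Big(1+\frac t{\eta^2}\Big)\le\frac{6Lt}{(t\eta)^{2/3}} .
\]
We insert these bounds in \eqref{eq:gronwall} and use $e^{8Lt}(e^{4Lt}+6Lt)\le e^{18Lt}$.
\end{proof}

\subsection{H\"older regularity of solutions}\label{sec:holder}

It remains to integrate the bound on $w$, as in the classical argument of Hardy and Littlewood.

\begin{theorem}\label{thm:main}
Let $b$ satisfy \eqref{eq:drift} and let $u$ be a weak solution of \eqref{eq:dyson} with $u(0)\in\mathcal P(\R)$. For every $t>0$, the measure $u(t)$ has a continuous density, and
\[
\|u(t)\|_{L^\infty}\le(1/t+18L)^{1/2},\qquad \|u(t)\|_{C^{1/3}}\le20\,(1/t+18L)^{2/3}.
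\]
In particular \eqref{eq:pesce} holds, and when $b=0$ it also holds with $T=\infty$.
\end{theorem}

\begin{proof}
Fix $t$ and let $M=e^{18Lt}t^{-2/3}$. By Lemma \ref{lem:key}, $|\nabla v|=|w|\le M\eta^{-2/3}$, which is integrable at $\eta=0$. Hence $v(t,\cdot+i\eta)$ converges uniformly as $\eta\to0$. Being the Poisson integral of $u(t)$, it also converges weakly to $u(t)$. So $u(t)$ has a continuous density, and
\[
|u(t,x)-v(t,x+i\eta)|\le3M\eta^{1/3}.
\]
Given $x\ne y$, take $\eta=|x-y|$ and go from $x$ to $y$ through $x+i\eta$ and $y+i\eta$. We obtain
\[
\|u(t)\|_{C^{1/3}}\le(3+1+3)M=7e^{18Lt}t^{-2/3},\qquad \|u(t)\|_{L^\infty}\le e^{2Lt}(\pi t)^{-1/2}.
\]
These bounds do not depend on the initial condition. Restarting the solution at time $t-\tau$, we may replace $t$ on their right-hand sides by $\tau=(1/t+18L)^{-1}\le t$. The theorem follows, since $18L\tau\le1$, $7e<20$ and $e^{1/9}<\sqrt\pi$.
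\end{proof}

\subsection{A complement: the Sobolev estimate}\label{sec:sobolev}

Let $\Lambda=(-\Delta)^{1/2}$ and $E(t)=\|u(t)\|^2_{\dot H^{1/2}}=\|\Lambda^{1/2}u(t)\|_{L^2}^2$. The next statement contains the $\dot H^{1/2}$ inequalities of \cite[Propositions 2.5 and 2.8]{Pesce} and \cite[Corollary 2.6]{Pesce}. The underlying identity is the one of \cite[Lemma 2.2]{Pesce}. We derive it on the lines $\Im z=\eta$, where everything is already smooth in space.

\begin{proposition}\label{prop:sobolev}
In the setting of Theorem \ref{thm:main}, assume also that $b$ is bounded. Then $E$ is locally bounded on $(0,\infty)$, and for $0<t\le h$,
\begin{equation}\label{eq:energy}
E(h)+\frac49\int_t^h\|u^{3/2}(s)\|_{\dot H^1}^2\,ds\le E(t)+L^2(h-t)+4L\int_t^hE(s)\,ds .
\end{equation}
If $b=0$, then $E(t)\le1/t$ and $\int_t^\infty\|u^{3/2}(s)\|_{\dot H^1}^2\,ds\le9/(4t)$.
\end{proposition}

\begin{proof}
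On the line $\Im z=\eta$ we have $v=P_\eta*u$, with $P_\eta$ the Poisson kernel, and $w=-\Lambda v+i\partial_xv$. Set
\[
E_\eta=\int v\Lambda v\,dx,\qquad A=\Big(\int v(\Lambda v)^2dx\Big)^{1/2}.
\]
Since $\int v\,dx=1$, we have $E_\eta\le\int v|\Lambda v|\,dx\le A$. By Plancherel's formula, $E_\eta$ increases to $E$ as $\eta\downarrow0$.

By \eqref{eq:burgers}, $\partial_tv=\Im(mw)-\partial_xP_\eta*(bu)$, which is bounded in $H^1(\R)$ for fixed $\eta$. So $E_\eta$ is Lipschitz in time, with $\dot E_\eta=2\int\partial_tv\,\Lambda v\,dx$. Next,
\[
2\Im(mw)\Re w=\Im(mw^2)+v|w|^2,
\]
and $\int mw^2dx=0$ by Fubini's and Cauchy's theorems, all poles lying below the line. Therefore
\begin{equation}\label{eq:identity}
\dot E_\eta+\frac49\|v^{3/2}\|_{\dot H^1}^2+A^2=J:=2\int bu\,(K'*u)\,dx,\qquad K=\Lambda P_{2\eta}.
\end{equation}

$\bullet$ Suppose $b=0$. Then $\dot E_\eta\le-E_\eta^2$, so $E_\eta(t)\le1/t$ and $E(t)\le1/t$. Integrate \eqref{eq:identity} over $[t,h]$ and let $\eta\to0$. Since $v\to u$ uniformly in $x$, lower semicontinuity of the $\dot H^1$ seminorm and Fatou's lemma give \eqref{eq:energy} with $L=0$. Then let $h\to\infty$.

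$\bullet$ In general we must bound $J$. The kernel $K(x)=-\frac1\pi\Re(x+2i\eta)^{-2}$ is even and has integral zero. With $k=P_{2\eta}/(2\eta)$, it satisfies $|K|\le k$ and $|xK'|\le2k$. Write $\delta f=f(x)-f(y)$, evaluate kernels at $x-y$, and recall that $u(t)\in L^2$ for $t>0$ by Theorem \ref{thm:main}. Then
\begin{align*}
J&=\iint\delta b\,K'\,u(x)u(y)
=-\iint \partial_xb(x)\,K\,u(y)^2-\frac12\iint\delta b\,K'\,(\delta u)^2\\
&=-2\int \partial_xb\;u\,(K*u)-\iint\Big(\partial_xb(x)\,K+\frac12\,\delta b\,K'\Big)(\delta u)^2 .
\end{align*}
The second equality uses $2u(x)u(y)=u(x)^2+u(y)^2-(\delta u)^2$, symmetry and an integration by parts. The third uses the same identity and $\int K=0$. Since $K*u=P_\eta*\Lambda v$, we have $\int u|K*u|\le\int v|\Lambda v|\le A$. Also
\[
\iint k\,(\delta u)^2=\frac{\|u\|_{L^2}^2-\|v\|_{L^2}^2}{\eta}=2\bar E_\eta,\qquad\text{where }\bar E_\eta=\frac1\eta\int_0^\eta E_\sigma\,d\sigma .
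\]
Thus $|J|\le2LA+4L\bar E_\eta$.

Put $F_\eta=t^2E_\eta$. From $2LA-A^2\le2L^2-E_\eta^2/2$ we get $\dot F_\eta\le2+2L^2t^2+4L\bar F_\eta$. Together with Lemma \ref{lem:key}, this shows that for $t\le T$ and all $\eta>0$,
\[
F_\eta(t)\le C+4L\int_0^t\bar F_\eta(s)\,ds,\qquad F_\eta(t)\le C\eta^{-2/3},
\]
with $C=C(T,L)$. Averaging multiplies $\eta^{-2/3}$ by $3$, so $n$ iterations give
\[
F_\eta(t)\le Ce^{4Lt}+C\eta^{-2/3}\frac{(12Lt)^n}{n!}.
\]
Letting $n\to\infty$ and then $\eta\to0$, we find that $t^2E(t)$ is bounded on $(0,T]$. Finally $J-A^2\le L^2+4LE$, and \eqref{eq:energy} follows from \eqref{eq:identity} as in the case $b=0$.
\end{proof}

\section{Application to the long-time behaviour on the circle}\label{sec:circle}

Let $\T=\R/2\pi\Z$. We consider
\begin{equation}\label{eq:periodic}
\partial_tu+\partial_x(uH[u])=0\quad\text{in }(0,\infty)\times\T,\qquad
H[u](x)=\frac1{2\pi}\,\mathrm{p.v.}\!\int_\T\cot\frac{x-y}2\,u(y)\,dy .
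\end{equation}
Weak solutions are defined by \eqref{eq:weak} with $b=0$, $\varphi\in C^\infty(\T)$, and $\frac12\cot\frac{y-\tilde y}2$ in place of $\frac1{y-\tilde y}$. As on the line, they include the viscosity solutions of \cite{BP}, with $H$ normalized as in \cite{Pesce}.

In \cite[Corollary 3.2]{Pesce}, the uniform convergence to $1/2\pi$ is deduced from the H\"older estimate and the long-time results of \cite{BP}. In the language of free multiplicative convolution it had been proved by Zhong \cite{Zhong}. See also \cite{CL} for the Burgers equation on the circle and \cite{Offret} for a study by characteristics. We claim no novelty for the method, and only record that the characteristics give explicit bounds in a few lines.

\begin{proposition}\label{prop:circle}
Let $u$ be a weak solution of \eqref{eq:periodic} with $u(0)\in\mathcal P(\T)$. For $t\ge8\pi$, the measure $u(t)$ has a Lipschitz density, and
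\[
\tanh\frac t{8\pi}\le2\pi\,u(t,x)\le\coth\frac t{4\pi}\qquad\text{for all }x\in\T .
\]
\end{proposition}

\begin{proof}
For $z=x+i\eta$ with $\eta>0$, let $c(y)=\cot\frac{y-z}2$ and $m(t,z)=\frac1{2\pi}\int_\T c(y)\,u(t,dy)$. We have $\partial_zc=-c'=(1+c^2)/2$, and the subtraction formula for the cotangent gives
\[
\big(c'(y)-c'(\tilde y)\big)\cot\frac{y-\tilde y}2=c(y)\,\partial_zc(\tilde y)+c(\tilde y)\,\partial_zc(y).
\]
Testing the equation with $c$, we get $\partial_tm=m\,\partial_zm$. Moreover
\[
V:=2\pi\Im m=\int_\T\frac{\sinh\eta}{\cosh\eta-\cos(y-x)}\,u(t,dy)\in\Big[\tanh\frac\eta2,\ \coth\frac\eta2\Big].
\]
The backward characteristics $\dot z_s=-m(s,z_s)$ exist as before, and $m$ is constant along them. Hence
\begin{equation}\label{eq:implicit}
m(t,z)=m(0,z_0),\qquad z_0=z+t\,m(t,z).
\end{equation}
Let $\tau=t/4\pi\ge2$ and $V=V(t,z)>0$. Since $\Im z_0\ge2\tau V$, the bounds on $V(0,z_0)$ imply
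\[
\tanh(\tau V)\le V\le\coth(\tau V).
\]
If $V\le1/2$, concavity would give $V\ge\tanh(2V)\ge2V\tanh1>V$. So $V>1/2$, and therefore $V\ge\tanh(\tau/2)>3/4$. On the other side, either $V\le1$ or $V\le\coth(\tau V)\le\coth\tau$, so $V\le\coth\tau$ in both cases.

Finally, $|\partial_zc|\le1/(2\sinh^2(\eta/2))$ gives $t|\partial_zm(0,z_0)|\le\tau/\sinh^2(3\tau/4)\le1/2$. Differentiating \eqref{eq:implicit} then yields $|\partial_zm(t,z)|\le1/t$. Since $V/2\pi$ is the Poisson integral of $u(t)$, the proposition follows on letting $\eta\to0$.
\end{proof}

\begin{corollary}
Every weak solution of \eqref{eq:periodic} with $u(0)\in\mathcal P(\T)$ satisfies $\min_\T u(t)>0$ for $t\ge8\pi$, and $\|u(t)-\frac1{2\pi}\|_{L^\infty}\to0$ exponentially fast as $t\to\infty$, uniformly in the initial condition.
\end{corollary}

\end{document}
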